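# Asynchronous Accelerated Proximal Coordinate Descent Generically Converges to Local Minimizers under Adversarial Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Kazemi and Wang (2019) introduced asynchronous accelerated proximal coordinate descent (AAPCD) for nonconvex nonsmooth problems. Their main theorem states that its limit points are critical. We strengthen this conclusion to local minimality under the same stepsize bound. For piecewise analytic problems, every initial point and almost every linear perturbation of the objective, AAPCD with random coordinates and an arbitrarily small randomization of the stepsize converges almost surely, at a linear rate, to a strong local minimizer. No noise is added to the gradients or the iterates. The regularizer may be discontinuous, and the bounded delays may be chosen by an adversary who sees the iterates and the selected coordinate. With delay-dependent stepsizes, convergence to local minimizers extends to unbounded delays of finite mean. For cyclic coordinates the statement is false, already with delay one.

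## 1 Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^m}F(x)=f(x)+\sum_{j=1}^m g_j(x_j),\tag{1}$$

where $f$ is smooth and neither $f$ nor the $g_j$ need be convex. Examples are least squares and classification losses with $\ell_0$, $\ell_q$ or capped $\ell_1$ penalties.

AAPCD takes a proximal step in one coordinate with a delayed gradient, extrapolates this step, and keeps the better of the two points. Theorem 1 of Kazemi and Wang (2019) states that its limit points are critical when the delays are bounded and the stepsize is small enough. A critical point, however, may be a saddle.

The usual way to exclude saddles is to show that the initial points attracted to them lie on a manifold of lower dimension. This fails for AAPCD. Delays that depend on the iterates act as a feedback control, and Section 6 shows that they can draw an open set of initial points into a strict saddle. We prove that random coordinate selection defeats every such control on generic problems.

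### 1.1 Contributions

The main result is Theorem 4: almost sure linear convergence to a strong local minimizer of a generic problem, against adaptive bounded delays. Theorem 5 gives convergence to such a minimizer under unbounded delays. To our knowledge, these are the first guarantees of this kind for an asynchronous proximal coordinate method without injected noise.

Both rest on a steering argument. The coordinates can be chosen so as to double the gradient near a saddle in a bounded number of steps, whatever the delays, momenta and stepsizes. This argument also yields Theorem 3, which needs no perturbation of the objective and allows constant stepsizes and degenerate or nonisolated saddles.

As preparation, Theorems 1 and 2 remove the essentially cyclic hypothesis of Kazemi and Wang from the stochastic analysis. They give convergence of the whole sequence, together with the linear and sublinear Kurdyka–Łojasiewicz (KL) rates that those authors obtain only for the deterministic method.

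## 2 Related Works

**Asynchronous Coordinate Descent:** Davis (2016), Cannelli et al. (2016) and Sun, Hannah and Yin (2017) prove first-order stationarity for nonconvex problems. Traoré, Salzo and Villa (2022) treat convex composite problems. Our Lyapunov functions are those of Davis and of Sun, Hannah and Yin, as adapted by Kazemi and Wang. Bornstein et al. (2022) reach approximate second-order points asynchronously, with a complexity bound. Their objective is smooth, and their method perturbs the iterate by a random vector.

**Avoidance of Saddle Points:** Lee et al. (2019) treat randomly initialized deterministic methods, and Muşat and Boumal (2026) allow time-dependent iterations. The two closest works concern sequential randomized coordinate gradient descent on smooth functions with nondegenerate saddles.

- Chen, Li and Lu (2021) allow every nonsaddle initial point. They use random stepsizes, a device we borrow, and a condition that they verify for Hessians without zero off-diagonal entries. They leave nonsmooth problems open.
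- Chen, Li and Li (2025) remove that condition and the random stepsizes, for almost every initial point.

Neither work allows delays. In their setting, the second covers some nongeneric saddles that we do not.

For nonsmooth problems, Davis and Drusvyatskiy (2019) use random initialization and weak convexity, while Davis, Drusvyatskiy and Jiang (2021) use additive noise. Qiu et al. (2026) weaken the noise conditions for stochastic recursions. Generic linear perturbations are studied by Drusvyatskiy, Ioffe and Lewis (2015), and finite identification by Hare and Lewis (2004). Deducing nonconvergence from a uniform escape probability goes back at least to Pemantle (1990).

**KL Analysis:** We follow Attouch and Bolte (2009) and Bolte, Sabach and Teboulle (2014), working with epochs of random length. For a KL analysis of randomized block methods that does not impose sweeps, see arXiv:2612.27491.

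## 3 Preliminaries and Assumptions

At iteration $k$ the method reads

$$\hat y^k=y^k-\sum_{h\in D_k}(y^{h+1}-y^h),\qquad D_k\subseteq\{k-d_k,\dots,k-1\},$$

where $d_k\le k$ is the delay.

**Algorithm 1 (AAPCD).** Start from $y^0\in\operatorname{dom}F$. For $k=0,1,\dots$:

1. Select a coordinate $j=j_k$ and read $\hat y^k$.
2. Let $x^{k+1}$ agree with $y^k$ outside coordinate $j$, and take
$$x_j^{k+1}\in\arg\min_u\Big\{g_j(u)+\nabla_jf(\hat y^k)(u-y^k_j)+\frac{(u-y_j^k)^2}{2\eta_k}\Big\}.\tag{2}$$
3. Set $v^k=x^{k+1}+\beta_k(x^{k+1}-y^k)$.
4. Set $y^{k+1}=x^{k+1}$ if $F(x^{k+1})\le F(v^k)$, and $y^{k+1}=v^k$ otherwise.

Throughout, $-1<\beta_k\le\beta$ for a fixed $\beta\ge0$, and $B=1+\beta$. Kazemi and Wang take $\eta_k$ constant and choose the sign of $\beta_k$ by comparing $d_k$ with a threshold. This is a special case. We write

$$a_k=\|x^{k+1}-y^k\|,\qquad s_k=\|y^{k+1}-y^k\|\le Ba_k,$$

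with $s_k=0$ for $k<0$.

The $\sigma$-algebra $\mathcal F_k$ contains everything generated before $j_k$ is drawn. Unless stated otherwise, the read, the stepsize, the momentum and the minimizer in (2) are arbitrary $\mathcal F_{k+1}$-measurable choices.

**Assumption 1.** Each $g_j:\mathbb R\to(-\infty,\infty]$ is proper and lower semicontinuous. The function $F$ is bounded below and has bounded sublevel sets.

**Assumption 2.** $\nabla f$ is $L$-Lipschitz.

**Assumption 3.** For some $p>0$, $\mathbb P(j_k=j\mid\mathcal F_k)\ge p$ for all $j$ and $k$.

Assumptions 1 and 2 are those of Kazemi and Wang. Assumption 3 replaces their requirement that every window of $K$ iterations contain every coordinate, which fails almost surely under independent sampling when $m\ge2$. It concerns the order in which updates are written, so it does restrict the scheduler; see Example 1 of Sun, Hannah and Yin (2017).

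An interval $[t,t')$ of iterations is *complete* if every coordinate is selected in $[t+\tau,t')$, where $\tau$ is the delay bound. Set $k_0=0$, and let $k_{n+1}$ be the least time for which $[k_n,k_{n+1})$ is complete. This interval is *epoch* $n$, and its length is $W_n$. Let $z^n_j$ be the last output of (2) for coordinate $j$ in epoch $n$.

**Definition 1 (KL property).** $F$ has the KL property with exponent $\theta\in(0,1]$ at $\bar x$ if, for some $C,\gamma>0$,

$$(F(x)-F(\bar x))^{1-\theta}\le C\operatorname{dist}(0,\partial F(x))$$

for all $x$ near $\bar x$ with $F(\bar x)<F(x)<F(\bar x)+\gamma$. Here $\partial F$ is the limiting subdifferential.

If this holds at each point of a compact set on which $F$ is constant, then one pair $C,\gamma$ works on a neighborhood of the set (Bolte, Sabach and Teboulle 2014, Lemma 6). The exponent can always be decreased.

Call coordinate $j$ *sharp* at $\bar x$ if

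$$\liminf_{u\to\bar x_j,\ u\ne\bar x_j}\frac{g_j(u)-g_j(\bar x_j)+\nabla_jf(\bar x)(u-\bar x_j)}{|u-\bar x_j|}>0.$$

This is strict complementarity. A symmetric matrix is *irreducible* if the graph of its nonzero off-diagonal entries is connected.

**Definition 2 (Irreducible saddle).** A point $\bar x$ is an irreducible saddle in the coordinates $I$ if there is a partition $\{1,\dots,m\}=I\cup P\cup J$, with $P$ and $J$ possibly empty, such that:

- **(S1)** Every $j\in P$ is sharp at $\bar x$.
- **(S2)** $f(x)=f_1(x_I)+f_2(x_J)$ for $x$ near $\bar x$ with $x_P=\bar x_P$.
- **(S3)** The function $\varphi(x_I)=f_1(x_I)+\sum_{j\in I}g_j(x_j)$ has a Hölder continuous Hessian near $\bar x_I$, has the KL property at $\bar x_I$, and satisfies $\nabla\varphi(\bar x_I)=0$.
- **(S4)** $H=\nabla^2\varphi(\bar x_I)$ is irreducible and has a negative eigenvalue. If $I=\{1,\dots,m\}$, then $\operatorname{rank}H\ge2$.

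Condition (S2) is void when $J$ is empty. The regularity in (S3) holds whenever $\varphi$ is real-analytic.

## 4 AAPCD with Bounded Delays

In this section we assume

$$d_k\le\tau,\qquad 0<\eta_-\le\eta_k\le\eta<\frac1{L+2L\tau(1+\beta)}.\tag{3}$$

The last inequality is the upper bound on the momentum in Theorem 1 of Kazemi and Wang, solved for $\eta$. Define

$$G_k=F(y^k)+\xi_k,\qquad \xi_k=\frac L{2B}\sum_{i=1}^{\tau}(\tau+1-i)s_{k-i}^2,\qquad \alpha=\frac1{2\eta}-\frac L2-LB\tau>0.$$

**Lemma 1.** Under Assumptions 1 and 2,

$$G_{k+1}\le F(x^{k+1})+\xi_{k+1}\le G_k-\alpha a_k^2.\tag{4}$$

The following statements hold almost surely. The constants in the rates may depend on the sample path.

**Theorem 1.** Let Assumptions 1–3 and (3) hold.

1. The sequence $\{y^k\}$ is bounded and $\sum_k a_k^2<\infty$. Its set $\Omega$ of limit points is compact and connected. The values $F(y^k)$ converge to some $F^*$, and $F=F^*$ on $\Omega$.
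2. Every $\bar x\in\Omega$ satisfies
$$g_j(u)-g_j(\bar x_j)+\nabla_jf(\bar x)(u-\bar x_j)+\frac{(u-\bar x_j)^2}{2\eta_-}\ge0\quad\text{for all }j,u.\tag{5}$$
In particular, $0\in\partial F(\bar x)$.
3. We have $k_n=O(n)$ and $\min_{i\le n}\operatorname{dist}(0,\partial F(z^i))=o(n^{-1/2})$.

**Remark 1.** Kazemi and Wang state the rate in part 3 for every iterate. The summability argument behind it gives only the best iterate, and controls subgradients only at outputs of the proximal map.

**Theorem 2.** Suppose in addition that $F$ has the KL property with exponent $\theta$ at its critical points. Then $\sum_k s_k<\infty$, and $y^k$ converges to a critical point $\bar x$.

1. If $\theta\ge\frac12$, then $|F(y^k)-F^*|+\|y^k-\bar x\|=O(\rho^k)$ for some $\rho<1$.
2. If $\theta<\frac12$, then $|F(y^k)-F^*|=O(k^{-1/(1-2\theta)})$.

The next theorem says that an irreducible saddle cannot be approached gradually.

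**Theorem 3.** Let Assumptions 1–3 and (3) hold. Almost surely, if $y^k$ converges to an irreducible saddle $\bar x$ in the coordinates $I$, then $y^k_I=\bar x_I$ for all large $k$.

The exception is unavoidable, since the method may start at $\bar x$. We now remove both this exception and the conditions (S1)–(S4) for generic problems.

**Assumption 4.** We have $m\ge2$, and $f$ is real-analytic or semi-algebraic. For each $j$ there is a finite set $T_j$ such that, on each component of $\mathbb R\setminus T_j$, the function $g_j$ is real-analytic or identically $+\infty$.

This covers the $\ell_0$, $\ell_q$, capped $\ell_1$, SCAD and MCP penalties, as well as interval and finite-set constraints. Write $F_b(x)=F(x)+\langle b,x\rangle$, with the linear term included in the smooth part.

The stepsizes are *randomized* if the law of $\eta_k$, given $\mathcal F_k$, $j_k$, $d_k$ and $D_k$, has no atoms. Independent uniform draws from an arbitrarily short interval $[\eta_-,\eta]$ qualify.

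**Theorem 4 (Main theorem).** Let Assumptions 2–4 and (3) hold. Fix $y^0\in\operatorname{dom}F$ and a countable set $\mathcal M$ containing all momentum values. There is a Lebesgue-null set $\mathcal N\subset\mathbb R^m$, depending only on $f$, the $g_j$, $y^0$ and $\mathcal M$, with the following property. If $b\notin\mathcal N$ and $F_b$ satisfies Assumption 1, then AAPCD applied to $F_b$ satisfies, almost surely:

1. $\|y^k-\bar x\|=O(\rho^k)$ for some point $\bar x$ and some $\rho<1$.
2. If the stepsizes are randomized, then $\bar x$ is a strong local minimizer: for some $c>0$,
$$F_b(x)\ge F_b(\bar x)+c\|x-\bar x\|^2\quad\text{for all }x\text{ near }\bar x.$$
3. For arbitrary stepsizes, including constant ones, either $\bar x$ is a strong local minimizer, or it is an irreducible saddle in some coordinates $I$ and $y_I^k=\bar x_I$ for all large $k$.

**Remark 2.** The set $\mathcal N$ does not depend on the rule that produces the delays, so the adversary may know $b$. The theorem is asymptotic and does not bound the time spent near saddles.

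## 5 AAPCD with Unbounded Delays

Negative momentum does not shorten an update when step 4 keeps $x^{k+1}$. For large delays we therefore reduce the stepsize, as Sun, Hannah and Yin (2017) do. Fix summable weights $\epsilon_i>0$, $i\ge1$, and put

$$\delta_i=\sum_{l\ge i}\epsilon_l,\qquad\mu_d=\sum_{i=1}^d\frac1{\epsilon_i},\qquad\xi_k=\frac L{2B}\sum_{i\ge1}\delta_is_{k-i}^2,\qquad G_k=F(y^k)+\xi_k.$$

**Assumption 5.** There are an integer $\tau\ge0$, constants $p,\alpha,\eta_->0$ and a summable sequence $(q_i)$ such that:

- (a) Each $\hat y_j^k$ is one of $y_j^{k-d_k},\dots,y_j^k$.
- (b) $\mathbb P(j_k=j,\ d_k\le\tau\mid\mathcal F_k)\ge p$ and $\mathbb P(d_k\ge i\mid\mathcal F_k)\le q_i$ for all $i,j,k$.
- (c) $1/\eta_k\ge2\alpha+L+LB(\delta_1+\mu_{d_k})$, and $\eta_k\ge\eta_-$ whenever $d_k\le\tau$.

Taking $\epsilon_i=1$ for $i\le\tau$ and making $\sum_{i>\tau}\epsilon_i$ small permits any stepsize allowed by (3) on the iterations with $d_k\le\tau$.

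**Lemma 2.** Under Assumptions 1, 2 and 5, inequality (4) holds.

**Theorem 5.** Replace Assumption 3 and (3) by Assumption 5. Then parts 1 and 2 of Theorem 1 remain true. In the setting of Theorem 4, with the same set $\mathcal N$, the sequence $y^k$ converges almost surely, and its limit satisfies parts 2 and 3 of that theorem.

## 6 Deterministic AAPCD

Random selection cannot be replaced by the essentially cyclic rule of Kazemi and Wang, even if the initial point and the stepsizes are random.

**Theorem 6.** Let $f(x)=x_1x_2$, let $g_1$ and $g_2$ be the indicator function of $[-2,2]$, and select the coordinates in the order $1,2,1,2,\dots$. There is $\varepsilon>0$ with the following property. For each $\|b\|<\frac12$ there are a nonempty open set of initial points and an adaptive rule with $d_k\le1$ under which AAPCD on $F_b$ converges to the saddle $(-b_2,-b_1)$ without reaching it. This holds for all choices of $\eta_k\in[\frac14-\varepsilon,\frac14]$ and $|\beta_k|\le\varepsilon$.

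Here $L=\tau=1$, so (3) holds. The saddle is irreducible and nondegenerate.

## 7 Conclusion

Under the stepsize bound that was known to give critical limit points, randomized AAPCD reaches strong local minimizers of generic nonconvex nonsmooth problems, even against adaptive delays. We have not settled avoidance of nongeneric saddles outside Definition 2, or avoidance under unbounded delays with a stepsize that ignores the delay.

## References

- Attouch, H., and Bolte, J. 2009. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116.
- Bolte, J.; Sabach, S.; and Teboulle, M. 2014. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146.
- Bornstein, M.; Liu, J.-P.; Li, J.; and Huang, F. 2022. Escaping from saddle points using asynchronous coordinate gradient descent. arXiv:2211.09908.
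- Cannelli, L.; Facchinei, F.; Kungurtsev, V.; and Scutari, G. 2016. Asynchronous parallel algorithms for nonconvex optimization. arXiv:1607.04818.
- Chen, Z.; Li, Y.; and Li, Z. 2025. Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535.
- Chen, Z.; Li, Y.; and Lu, J. 2021. On the global convergence of randomized coordinate gradient descent for non-convex optimization. arXiv:2101.01323.
- Davis, D. 2016. The asynchronous PALM algorithm for nonsmooth nonconvex problems. arXiv:1604.00526.
- Davis, D., and Drusvyatskiy, D. 2019. Proximal methods avoid active strict saddles of weakly convex functions. arXiv:1912.07146.
- Davis, D.; Drusvyatskiy, D.; and Jiang, L. 2021. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.
- Drusvyatskiy, D.; Ioffe, A. D.; and Lewis, A. S. 2015. Generic minimizing behavior in semi-algebraic optimization. arXiv:1504.07694.
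- Hare, W. L., and Lewis, A. S. 2004. Identifying active constraints via partial smoothness and prox-regularity. *J. Convex Anal.* 11.
- Kazemi, E., and Wang, L. 2019. Asynchronous delay-aware accelerated proximal coordinate descent for nonconvex nonsmooth problems. arXiv:1902.01856.
- Lee, J. D.; Panageas, I.; Piliouras, G.; Simchowitz, M.; Jordan, M. I.; and Recht, B. 2019. First-order methods almost always avoid strict saddle points. *Math. Program.* 176.
- Muşat, A.-A., and Boumal, N. 2026. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.
- Pemantle, R. 1990. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18.
- Qiu, J.; Ma, B.; Milzarek, A.; and Zhang, J. 2026. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework. arXiv:2608.03001.
- *Randomized block and parallel proximal linearization without mandatory sweeps.* 2026. arXiv:2612.27491.
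- Sun, T.; Hannah, R.; and Yin, W. 2017. Asynchronous coordinate descent under more realistic assumptions. arXiv:1705.08494.
- Traoré, C.; Salzo, S.; and Villa, S. 2022. Convergence of an asynchronous block-coordinate forward-backward algorithm for convex composite optimization. arXiv:2201.05498.

# Supplemental Materials

The letters $c$ and $C$ denote positive constants that may change between lines.

## Proof of Lemmas 1 and 2

Comparing (2) with $u=y_j^k$ and using the smoothness of $f$ gives

$$F(x^{k+1})\le F(y^k)-\Big(\frac1{2\eta_k}-\frac L2\Big)a_k^2+La_k\sum_{i=1}^{d_k}s_{k-i}.$$

By Young's inequality,

$$La_ks_{k-i}\le\frac{LB}{2\epsilon_i}a_k^2+\frac{L\epsilon_i}{2B}s_{k-i}^2.$$

Moreover,

$$\xi_{k+1}-\xi_k=\frac L{2B}\Big(\delta_1s_k^2-\sum_{i\ge1}\epsilon_is_{k-i}^2\Big).$$

Since $s_k\le Ba_k$, these relations yield

$$F(x^{k+1})+\xi_{k+1}\le G_k-\frac12\Big(\frac1{\eta_k}-L-LB(\delta_1+\mu_{d_k})\Big)a_k^2.$$

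Step 4 gives $F(y^{k+1})\le F(x^{k+1})$, which proves Lemma 2. For Lemma 1, take $\epsilon_i=1$ for $i\le\tau$ and $\epsilon_i=0$ otherwise. ∎

## Proof of Theorem 1

**Lemma 3.**

- (a) Let $A'_k\in\mathcal F_k$, and let $A_k$ be any events with $\mathbb P(A_k\mid\mathcal F_k)\ge c>0$ on $A_k'$. Almost surely, if infinitely many $A'_k$ occur, then so do infinitely many $A_k$.
- (b) Under Assumption 3, almost surely $k_n=O(n)$ and $W_n=O(\log n)$.

*Proof.* (a) By Lévy's zero-one law, $\mathbb P(\bigcup_{t\ge n}A_t\mid\mathcal F_k)$ converges to the indicator of this union. It is at least $c$ on $A'_k$ for $k\ge n$. Hence the indicator equals one for every $n$ when infinitely many $A'_k$ occur.

(b) For every finite stopping time $t$,

$$\mathbb P\big([t,t+W)\text{ is not complete}\mid\mathcal F_t\big)\le m(1-p)^{W-\tau}\qquad(W>\tau).\tag{6}$$

Thus $\mathbb E[e^{\lambda W_n}\mid\mathcal F_{k_n}]\le C$ for some $\lambda>0$, and $\mathbb Ee^{\lambda k_n}\le C^n$. Apply Markov's inequality and the Borel–Cantelli lemma. ∎

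**Parts 1 and 2.** By (4), $G_k$ decreases to some $F^*$, $\sum_ka_k^2<\infty$, and the iterates are bounded. Hence $s_k\to0$ and $\xi_k\to0$, and both $F(y^k)$ and $F(x^k)$ tend to $F^*$. A bounded sequence with vanishing increments has a compact connected limit set.

Apply Lemma 3(a) to each ball with rational center and radius. Almost surely, if the ball is visited infinitely often, then infinitely many visits are followed by the selections $1,\dots,m$. So each $\bar x\in\Omega$ is the limit of a subsequence $y^k$ whose terms are all followed by this sweep.

Let $h=k+j-1$. Along the subsequence, $y^h$, $\hat y^h$ and $x^{h+1}$ tend to $\bar x$. For every $u$, (2) gives

$$g_j(x_j^{h+1})+\nabla_jf(\hat y^h)(x_j^{h+1}-u)\le g_j(u)+\frac{(u-y_j^h)^2}{2\eta_-}.$$

Lower semicontinuity yields (5). Summing (5) over $j$ shows that $0\in\partial F(\bar x)$.

Taking $u=\bar x_j$ also shows that $g_j(x_j^{h+1})\to g_j(\bar x_j)$. Since $F(x^{h+1})-F(y^{h+1})\to0$, we have

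$$g_j(x_j^{h+1})-g_j(y_j^{h+1})\to0\qquad(j=j_h,\ h\to\infty).\tag{7}$$

Therefore $F(y^{k+m})\to F(\bar x)$ along the subsequence, and $F(\bar x)=F^*$.

**Part 3.** Let $\ell_n=\sum_{k_n\le k<k_{n+1}}a_k$, and let $h_j\ge k_n+\tau$ be the last update of $j$ in epoch $n$. The iterates of this epoch, the reads $\hat y^{h_j}$ and the point $z^n$ all lie within $C\ell_n$ of $y^{k_{n+1}}$. By (2), the vector with entries

$$\nabla_jf(z^n)-\nabla_jf(\hat y^{h_j})-(z_j^n-y_j^{h_j})/\eta_{h_j}$$

belongs to $\partial F(z^n)$. Hence

$$\operatorname{dist}(0,\partial F(z^n))\le C\ell_n.\tag{8}$$

By the Cauchy–Schwarz inequality, $\alpha\ell_i^2\le W_i(G_{k_i}-G_{k_{i+1}})$. Since $k_{2n}=O(n)$, at least half of the epochs $n\le i<2n$ have $W_i\le C$. One of them has $\ell_i^2\le C(G_{k_n}-F^*)/n=o(1/n)$. ∎

## Proof of Theorem 2

The next lemma concerns general sequences, because we will also apply it to subsets of the coordinates.

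**Lemma 4.** Suppose $k_n=O(n)$ and $W_n=O(\log n)$. Let $a_k\ge0$ and $r_k\to0$ satisfy $r_k-r_{k+1}\ge\alpha a_k^2$ for large $k$. Put $R_n=r_{k_n}$ and $\ell_n=\sum_{k_n\le k<k_{n+1}}a_k$. Suppose that, for some $\theta\in(0,\frac12]$ and all large $n$,

$$R_{n+1}\le C\big(\ell_n^{1/(1-\theta)}+\ell_n^2\big).\tag{9}$$

Then $r_k$ decays geometrically if $\theta=\frac12$, and $r_k=O(k^{-1/(1-2\theta)})$ otherwise. In both cases

$$\sum_{h\ge k}a_h=O(r_k^{\theta/2}).$$

*Proof.* We may assume $0<r_k\le1$. Then (9) gives $R_{n+1}^{1-\theta}\le C\ell_n$. We also have $\alpha\ell_n^2\le W_n(R_n-R_{n+1})$.

At least half of the first $n$ epochs have length bounded by a fixed constant. On each late epoch $i$ of this kind,

$$R_i-R_{i+1}\ge cR_{i+1}^{2-2\theta}.$$

For $\theta=\frac12$ this is a contraction. For $\theta<\frac12$ it implies $R_{i+1}^{2\theta-1}-R_i^{2\theta-1}\ge c$. This follows from the mean value theorem if $R_i\le2R_{i+1}$, and from $R_i\le1$ otherwise. Since $k_n=O(n)$, the stated rates follow.

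In particular $R_n=O(1/n)$, so $W_n\le CR_n^{-\theta/2}$. By concavity,

$$R_n-R_{n+1}\le\frac2\theta R_n^{1-\theta/2}\big(R_n^{\theta/2}-R_{n+1}^{\theta/2}\big).$$

Consequently $\ell_n^2\le C\ell_{n-1}(R_n^{\theta/2}-R_{n+1}^{\theta/2})$, and

$$\ell_n\le\tfrac12\ell_{n-1}+C\big(R_n^{\theta/2}-R_{n+1}^{\theta/2}\big).$$

Summation gives $\sum_{i\ge n}\ell_i\le2\ell_n+CR_n^{\theta/2}$. For $k$ in epoch $n$,

$$\sum_{k\le h<k_{n+1}}a_h\le(W_nr_k/\alpha)^{1/2}\le Cr_k^{1/2-\theta/4}\le Cr_k^{\theta/2}.$$

The same estimate bounds $\ell_{n+1}$ by $CR_{n+1}^{\theta/2}$. Together these bounds prove the last assertion. ∎

To prove the theorem, we may assume $\theta\le\frac12$. Write $y=y^{k_{n+1}}$ and $z=z^n$. Step 4 at iteration $h_j$ gives

$$g_j(y_j)-g_j(z_j)\le f(x^{h_j+1})-f(y^{h_j+1})\le\nabla_jf(y)(z_j-y_j)+C\ell_n^2.$$

Sum over $j$ and add $f(y)-f(z)\le\langle\nabla f(y),y-z\rangle+C\ell_n^2$. The linear terms cancel, so

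$$F(y)\le F(z)+C\ell_n^2.$$

We have $z-y\to0$, and $F(z)\to F^*$ by (7). The uniform KL inequality on $\Omega$ and (8) therefore give $F(z)-F^*\le C\ell_n^{1/(1-\theta)}$ for large $n$. Finally, $\xi_{k_{n+1}}\le C\ell_n^2$.

Thus (9) holds for $r_k=G_k-F^*$. Lemma 4 proves the theorem, because $|F(y^k)-F^*|\le r_k+\xi_k\le Cr_{k-\tau}$. ∎

## Proof of Theorem 3

### Local estimates

**Lemma 5.** Suppose that (3) holds, $y^k\to\bar x$, $a_k\to0$, and coordinate $j$ is sharp at $\bar x$ and selected infinitely often. Then $x_j^k=y_j^k=\bar x_j$ for all large $k$.

*Proof.* At an update of $j$, comparison of (2) with $u=\bar x_j$ gives

$$g_j(x_j^{k+1})-g_j(\bar x_j)+\Big[\nabla_jf(\hat y^k)+\frac{x_j^{k+1}+\bar x_j-2y_j^k}{2\eta_k}\Big](x_j^{k+1}-\bar x_j)\le0.$$

The bracket tends to $\nabla_jf(\bar x)$, so sharpness forces $x_j^{k+1}=\bar x_j$ for large $k$. If $v_j^k\ne\bar x_j$, then

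$$F(v^k)-F(x^{k+1})=g_j(v_j^k)-g_j(\bar x_j)+(\nabla_jf(\bar x)+o(1))(v_j^k-\bar x_j)>0.$$

Hence $y_j^{k+1}=\bar x_j$. ∎

Fix an irreducible saddle with data $I,P,J,\varphi,H$. Let $U$ be a relatively open box around it in the affine space $\{x_P=\bar x_P\}$, on which (S2) holds and

$$\|\nabla^2\varphi-H\|\le\kappa.$$

The number $\kappa\in(0,1]$ will be fixed in Lemma 7. Call iteration $k$ *regular* if $y^k$, $\hat y^k$, $x^{k+1}$ and $v^k$ lie in $U$.

Let $\bar a_k$ and $\bar s_k$ equal $a_k$ and $s_k$ when $j_k\in I$, and zero otherwise. Define $\bar\xi_k$ from $\bar s$ as $\xi_k$ is defined from $s$, and set

$$w^k=\nabla\varphi(y_I^k),\qquad\Gamma_k=\varphi(y_I^k)+\bar\xi_k.$$

Every regular iteration satisfies

$$\Gamma_{k+1}\le\Gamma_k-\alpha\bar a_k^2,\tag{10}$$

$$|w_j^k|\le C\Big(\bar a_k+\sum_{h=k-\tau}^{k-1}\bar s_h\Big)\qquad\text{if }j=j_k\in I.\tag{11}$$

Indeed, by (S2), an update in $I$ is an AAPCD update for $\varphi$. Any other update leaves $y_I$ unchanged. So the proof of Lemma 1 gives (10).

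For (11), use the optimality condition

$$\nabla_jf(\hat y^k)+g_j'(x_j^{k+1})=-(x_j^{k+1}-y_j^k)/\eta_k,$$

together with the Lipschitz bounds $L$ for $\nabla f_1$ and $L+\|H\|+1$ for $g_j'$.

On a complete interval $[t,t')$ of regular iterations, we can apply (11) to every $j\in I$. Since $\nabla\varphi$ is Lipschitz, we obtain

$$\|w^t\|+\|w^{t'}\|+\bar\xi_{t'}^{1/2}\le C\sum_{t\le h<t'}\bar a_h.\tag{12}$$

### Steering against the delays

Let $H_j$ be column $j$ of $H$. It is nonzero by (S4). Put $I_+=\{j\in I:H_{jj}>0\}$ and

$$Q_jw=w-\frac{w_j}{H_{jj}}H_j\qquad(j\in I_+).$$

For a quadratic with Hessian $H$, this map describes the change of the gradient under exact minimization in coordinate $j$.

**Lemma 6.** Let $w\neq0$ and $M>0$. There is a finite, possibly empty, product $Q$ of the maps $Q_j$ such that $\|Qw\|>M+1$, or $(Qw)_i\ne0$ for some $i\in I\setminus I_+$.

*Proof.* Let $V$ be the set of vectors whose orbit under these products is bounded and vanishes on $I\setminus I_+$. It is a linear subspace invariant under every $Q_j$. We must show that $V=\{0\}$.

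Suppose $w\in V$ and $w_j\ne0$. Then $j\in I_+$, and $H_j\in V$ because it is a multiple of $w-Q_jw$. Apply the same reasoning to $H_j$ and each of its nonzero entries. By irreducibility, $I_+=I$ and $\operatorname{range}H\subseteq V$.

Choose $z$ with $z^\top Hz<0$, and put $w=Hz\in V$. Minimize $z^\top Hz$ in a coordinate $j$ with largest $|w_j|$. This replaces $w$ by $Q_jw$ and lowers $z^\top Hz$ by $w_j^2/H_{jj}\ge c\|w\|^2$. With $H^+$ denoting the pseudoinverse,

$$|z^\top Hz|\le\|H^+\|\,\|Hz\|^2.\tag{13}$$

So repetition makes $|z^\top Hz|$ grow geometrically, as in the energy argument of Lee et al. (2019). By (13) the orbit of $w$ is unbounded, a contradiction. ∎

A *strategy* prescribes each next coordinate as a measurable function of the past. By Assumption 3, the algorithm follows a given strategy for $n$ steps with conditional probability at least $p^n$.

**Lemma 7.** For sufficiently small $\kappa$ there are constants $C_0$ and $N$ with the following properties. Suppose that $w^k\ne0$ and that the ensuing iterations are regular.

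- (a) A strategy of length $\tau$ ensures $w^{k+\tau}\ne0$ and $\bar s_h\le C_0\|w^{k+\tau}\|$ for $k\le h<k+\tau$.
- (b) A strategy ensures $\|w^t\|\ge2\|w^k\|$ for some $t\in(k,k+N]$.

Both conclusions hold for all admissible reads, stepsizes and momenta.

*Proof.* Suppose that coordinate $j\in I$ moves by a total amount $\lambda$ while the others stay fixed, and that the gradient changes from $w$ to $w'$. Then

$$\|w'-w-\lambda H_j\|\le\kappa|\lambda|,\qquad|\lambda|\le C\|w'-w\|.\tag{14}$$

The second bound follows from the first when $\kappa\le\frac12\min_j\|H_j\|$.

**Part (a).** There is $c_0\in(0,1]$ such that every $w$ has a *safe* coordinate: any number of consecutive updates of this coordinate leaves $\|w'\|\ge c_0\|w\|$.

Any coordinate outside $I$ is safe. If there is none, then $H$ has two independent columns. So some $j$ satisfies $\operatorname{dist}(w,\mathbb RH_j)\ge c\|w\|$. By (14),

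$$\|w'\|\ge c\|w\|-C\kappa(\|w\|+\|w'\|),$$

and $j$ is safe for small $\kappa$.

Select a currently safe coordinate $\tau$ times. Then $\|w^h\|\le c_0^{-\tau}\|w^{k+\tau}\|$ for $k\le h\le k+\tau$, and (14) gives (a).

**Part (b).** First carry out (a). Divide lengths by $\|w^{k+\tau}\|$ and function values by its square. This preserves (10), (11) and (14), and gives $\|w^{k+\tau}\|=1$ and $\bar\xi_{k+\tau}\le C$.

It suffices to make $\|w\|$ exceed $M=2c_0^{-\tau}$. We describe a strategy of bounded length and derive a contradiction from the assumption that $\|w\|\le M$ throughout.

The alternatives in Lemma 6 are open conditions on $w$. By compactness, there are $\gamma>0$ and finitely many products $Q$ such that each $w$ with $c_0\le\|w\|\le M$ satisfies, for one of them,

$$\|Qw\|>M+1\qquad\text{or}\qquad|(Qw)_i|>2\gamma\ \text{ for some }i\in I\setminus I_+.\tag{15}$$

Fix a tolerance $\sigma\in(0,1]$. The constants in the $O(\cdot)$ terms below do not depend on $\sigma$ or $\kappa$.

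A *run* on $j$ selects $j$ repeatedly until $\tau+1$ consecutive iterations of the run have $\bar a_h\le\sigma$. A run outside $I$ lasts $\tau+1$ steps and leaves $w$ unchanged.

During a run on $j\in I$, the displacement is $O(1)$ by (14), so $\varphi$ changes by $O(1)$. If $\bar\xi=O(1)$ at the start, then (10) bounds the sum of the $\bar a_h^2$ by $O(1)$. The run therefore ends within $O(\sigma^{-2})$ steps.

Every run ends with $\bar\xi=O(\sigma^2)$, so this bound applies to successive runs. A run on $j\in I$ also ends with $w'_j=O(\sigma)$, by (11). Together with (14), this gives

$$w_j+\lambda H_{jj}=O(\sigma+\kappa).\tag{16}$$

In particular,

$$w'=Q_jw+O(\sigma+\kappa)\qquad(j\in I_+).$$

Now make a run on a safe coordinate. It ends with a gradient $w$ satisfying $c_0\le\|w\|\le M$. Take the first product $Q$ for which (15) holds, and make the runs corresponding to its factors. The gradient becomes $Qw+O(\sigma+\kappa)$. For small $\sigma$ and $\kappa$, the first alternative in (15) contradicts the bound $M$.

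In the second alternative, the current state has $|w_i|\ge\gamma$, $H_{ii}\le0$ and $\bar\xi=O(\sigma^2)$. Make a run on $i$. If $H_{ii}=0$, this contradicts (16). If $H_{ii}<0$, then by (16) the run increases $\varphi$ by

$$\lambda w_i+\tfrac12H_{ii}\lambda^2+O(\kappa)=\frac{w_i^2}{2|H_{ii}|}+O(\sigma+\kappa).$$

But (10) permits an increase of only $O(\sigma^2)$. This is again a contradiction for small $\sigma$ and $\kappa$. Fixing these two numbers bounds the length of the strategy by some $N$. ∎

### Reduction to a single sample path

If $j$ is sharp at $\bar x$, then $\bar x_j$ is a strict local minimizer of $u\mapsto g_j(u)+qu$ for some rational $q$. A function on $\mathbb R$ has only countably many strict local minimizers. So only countably many triples $(I,P,\bar x_P)$ occur.

For each triple, countably many of the boxes $U$ cover the corresponding saddles, by the Lindelöf property. It suffices to treat one box. By Lemma 5, convergence to any of these saddles in $U$ makes all late iterations regular.

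Fix a large integer $n$. Consider the following properties of a time $k$, where $\omega=\|w^k\|$:

- (i) $\omega>0$, and $\bar s_h\le C_0\omega$ for $k-\tau\le h<k$.
- (ii) $\|w^t\|\ge2^n\omega$ for some $t\in[k,k+nN]$.
- (iii) For every $i\ge nN$, the interval $[k+i,\ k+i+\lceil i^{1/4}\rceil)$ is complete.

Suppose $y^{k-\tau}\in U$ and $w^{k-\tau}\ne0$. Use Lemma 7(a), followed by $n$ applications of Lemma 7(b). With conditional probability at least $p^{\tau+nN}$, either (i) and (ii) hold, or an irregular iteration intervenes. By (6), property (iii) has probability at least $\frac12$ given $\mathcal F_{k+nN}$, provided $n$ is large.

Lemma 3(a) now gives the following, almost surely and simultaneously for all large $n$. If all late iterations are regular and $w^k\neq0$ infinitely often, then (i)–(iii) hold for infinitely many $k$.

### Escape

Fix such a sample path converging to a saddle $\bar x\in U$ with the given triple. If $w^k=0$ for all large $k$, then $y_I^k$ is eventually constant by (14), which is the assertion of the theorem. Suppose instead that $w^k\ne0$ infinitely often. The constants below may depend on the path, but not on $n$ or $k$.

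Put $r_k=\Gamma_k-\varphi(\bar x_I)$. By (10), (12) and (S3), Lemma 4 applies to $r_k$ and $\bar a_k$. Thus

$$\|y_I^t-\bar x_I\|\le Cr_k^{\theta/2}\qquad(t\ge k).$$

Let $k$ be a late time satisfying (i)–(iii). Then $\omega$ is small, and (i) and the KL inequality give $r_k\le C\omega$. Write $\bar H=\nabla^2\varphi(\bar x_I)$. By Hölder continuity there is $\nu>0$ such that

$$\|\nabla^2\varphi-\bar H\|\le C\omega^\nu$$

on a ball containing all $y_I^t$ with $t\ge k$.

For $i\ge1$, let

$$E_i=\sum_{k\le h<k+i}\bar a_h^2,\qquad z=y_I^{k+i}-y_I^k.$$

Then $\|z\|^2\le B^2iE_i$ and $\|\bar Hz\|\le\|w^{k+i}\|+\omega+C\omega^\nu\|z\|$. By (10), (i) and Taylor's formula,

$$\alpha E_i\le C\omega^2+\omega\|z\|+\tfrac12|z^\top\bar Hz|+C\omega^\nu\|z\|^2.$$

Apply (13) to $\bar H$, and use $\omega\|z\|\le\frac\alpha2E_i+Ci\omega^2$. For some $C_1\ge1$ we obtain

$$E_i\le C_1\big(\|w^{k+i}\|^2+i\omega^2+\omega^\nu iE_i\big).\tag{17}$$

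Set $i_0=nN$ and $i^*=\omega^{-\nu}/(4C_1)$. Property (ii) and the Lipschitz continuity of $\nabla\varphi$ give

$$(2^n-1)^2\omega^2\le Ci_0E_{i_0}.\tag{18}$$

For large $n$, therefore, $E_{i_0}\ge4C_1i_0\omega^2$.

Suppose that $i_0\le i\le i^*$ and $E_i\ge4C_1i\omega^2$. Then (17) gives $\|w^{k+i}\|^2\ge E_i/(2C_1)$. With $W=\lceil i^{1/4}\rceil$, property (iii) and (12) give $\|w^{k+i}\|^2\le CW(E_{i+W}-E_i)$. Hence, for some $c_1\in(0,1]$,

$$E_{i+W}\ge(1+c_1/W)E_i.$$

We have $W^2\le4\sqrt i$. Fix $n$ so large that also $4\sqrt{i_0}\le c_1i_0$. Then $c_1/W\ge W/i$, so the inequality $E_i\ge4C_1i\omega^2$ passes from $i$ to $i+W$. Moreover,

$$\log(1+c_1/W)\ge\frac{c_1}{2W}\ge\frac{c_1}4\big(\sqrt{i+W}-\sqrt i\big).$$

Iterating until $i$ exceeds $i^*$ yields

$$\sum_{h\ge k}\bar a_h^2\ge\omega^2\exp\Big(\frac{c_1}4\big(\sqrt{i^*}-\sqrt{i_0}\big)\Big).$$

Let $k\to\infty$ through times satisfying (i)–(iii). Then $\omega\to0$, so the right side tends to infinity. This contradicts $\sum_h a_h^2<\infty$. ∎

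## Proof of Theorem 4

**Step 1: the null set.** A *cell* is obtained by fixing $x_j=t_j\in T_j\cap\operatorname{dom}g_j$ for $j$ in a set $P$. Each remaining coordinate $j\in S=P^c$ ranges over a component of $\mathbb R\setminus T_j$ on which $g_j$ is analytic. Finitely many cells cover $\operatorname{dom}F$.

On a cell, $F$ is a function $\psi(x_S)$ with locally Lipschitz gradient. It is analytic on an open set of full measure, because a semi-algebraic function is analytic outside a closed set of lower dimension. On each component of this open set, every mixed partial derivative of $\psi$ either vanishes identically or has a null zero set.

Let $T_j^*$ be the smallest set containing $T_j\cup\{y_j^0\}$ and closed under the maps $(u,u')\mapsto u+\beta'(u-u')$ with $\beta'\in\mathcal M$. It is countable. Outside a null subset $Z$ of the cell:

- $\psi$ is analytic near $x_S$;
- every mixed second derivative of $\psi$ that vanishes at $x_S$ vanishes near $x_S$;
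- $x_j\notin T_j^*$ for all $j\in S$.

The image $\nabla\psi(Z)$ is null. By Sard's theorem, so is the image of the analytic points with singular Hessian. Thus, for almost every $b$, all solutions of $\nabla\psi(x_S)=-b_S$ lie outside $Z$ and have nonsingular Hessian. They are isolated, hence countably many. These statements are void when $S$ is empty.

For $j\in P$, put

$$\Delta_j^\pm=\liminf_{\lambda\downarrow0}\frac{g_j(t_j\pm\lambda)-g_j(t_j)}{\lambda}.$$

A point $x$ of the cell that satisfies (5) for $F_b$ has $\nabla\psi(x_S)=-b_S$ and $\Delta_j^\pm\pm(\nabla_jf(x)+b_j)\ge0$. Coordinate $j$ is sharp unless one of these two inequalities is an equality. An equality expresses $b$ as a locally Lipschitz function of the $m-1$ variables $(x_S,b_{P\setminus\{j\}})$. Such $b$ form a null set.

Let $\mathcal N$ be the union of these exceptional sets over all cells. For $b\notin\mathcal N$, the points satisfying (5) form a deterministic countable set $X_b$. Each of them has all the properties above, and all its coordinates in $P$ are sharp.

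**Step 2: convergence and the type of the limit.** By Theorem 1, $\Omega$ is a connected subset of $X_b$. It is therefore a single point $\bar x$. By Lemma 5, $y_P^k=\bar x_P$ for large $k$.

The derivation of (10)–(12) did not use (S4). These inequalities apply with $I=S$, $J=\emptyset$ and $\varphi=\psi+\langle b_S,\cdot\rangle$. A nonsingular Hessian gives the KL exponent $\frac12$. Lemma 4 now proves part 1, which is immediate if $S$ is empty.

Sharpness gives, for $x$ near $\bar x$,

$$F_b(x)-F_b(x_S,\bar x_P)\ge c\|x_P-\bar x_P\|.$$

So $\bar x$ is a strong local minimizer if $S$ is empty or $\nabla^2\psi(\bar x_S)$ is positive definite.

Otherwise, decompose this Hessian according to the connected components of its graph. Some component $I$ has a negative eigenvalue. Put $J=S\setminus I$. The mixed derivatives between $I$ and $J$ vanish at $\bar x_S$, and hence near it by Step 1. This gives (S2).

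Analyticity gives (S3). The block on $I$ is nonsingular and $m\ge2$, so (S4) holds. Thus $\bar x$ is an irreducible saddle, and Theorem 3 proves part 3.

**Step 3: exact landing has probability zero.** Let the stepsizes be randomized. We prove by induction on $k$ that

$$\mathbb P(y_j^k=t)=0\qquad\text{for every }t\notin T_j^*.\tag{19}$$

This holds for $k=0$.

Let $u$ be $\mathcal F_k$-measurable. If $j_k=j$, $u\notin T_j$ and $u\ne y_j^k$, then the equality $x_j^{k+1}=u$ forces

$$u-y_j^k=-\eta_k\big(\nabla_jf(\hat y^k)+b_j+g_j'(u)\big).$$

At most one value of $\eta_k$ satisfies this equation, so the event has probability zero.

Now suppose $y_j^k\ne t$ and $y_j^{k+1}=t$. Then $j_k=j$, and for some $\beta'\in\mathcal M\cup\{0\}$ with $\beta'>-1$,

$$x_j^{k+1}=u:=\frac{t+\beta'y_j^k}{1+\beta'}\ne y_j^k.$$

For each of the countably many $\beta'$, the case $u\notin T_j$ has probability zero.

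If $u\in T_j$, then $\beta'\ne0$ and $y_j^k=((1+\beta')u-t)/\beta'$. This is one of countably many numbers. None of them lies in $T_j^*$, since otherwise $t$ would. The induction hypothesis covers this case, and (19) follows.

The set $X_b$ is countable, and its points have $\bar x_j\notin T_j^*$ for $j\in S$. By (19), the second alternative in part 3 has probability zero. This proves part 2. ∎

## Proof of Theorem 5

Lemma 2 gives $\sum_ks_k^2<\infty$. Since $\delta_i\to0$, also $\xi_k\to0$. Parts 1 and 2 of Theorem 1 follow as before, using sweeps whose delays are all at most $\tau$. For $b\notin\mathcal N$, the connected set $\Omega\subseteq X_b$ is again one point $\bar x$.

By Assumption 5(b) and the Borel–Cantelli lemma, $d_k\le k/2$ for all large $k$. Assumption 5(a) then gives $\hat y^k\to\bar x$.

By the proof of Lemma 5, a sharp coordinate reaches $\bar x_j$ at every late update with $d_k\le\tau$. It also stays there at the other late updates. Indeed, if $y_j^k=\bar x_j$, then (2) gives

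$$g_j(x_j^{k+1})-g_j(\bar x_j)+(\nabla_jf(\hat y^k)+b_j)(x_j^{k+1}-\bar x_j)\le0,$$

and sharpness forces $x_j^{k+1}=\bar x_j$.

The classification of $X_b$ in Step 2 above and the argument of Step 3 are unchanged. It remains to prove the conclusion of Theorem 3 for each fixed saddle $\bar x\in X_b$. On the event of convergence to $\bar x$, all late iterations are regular for a box around it.

For iterations with $d_k\le\tau$, inequalities (10) and (11) hold with the weights $\epsilon_i$ truncated at $\tau$. Apart from (10), the proof of Lemma 7 used only this property of $\bar\xi$:

$$0\le\bar\xi_k\le C\sum_{i=1}^\tau\bar s_{k-i}^2.$$

So its strategies still work while the delays are at most $\tau$. Extend the combined strategy arbitrarily to length $\tau+nN$. It is followed with such delays with conditional probability at least $p^{\tau+nN}$.

Replace property (iii) by

- (iii′) $d_{k+i}\le\tau+i$ for every $i\ge0$.

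After the strategy has been followed, (iii′) has conditional probability at least $1-\sum_{i>nN}q_i\ge\frac12$ for large $n$. By Lemma 3(a), if $w^k\ne0$ infinitely often, then (i), (ii) and (iii′) hold infinitely often for every large $n$.

At such a time $k$, no later read omits an update made before $k-\tau$. We may therefore apply the proof of Lemma 2 to $\varphi$ from time $k$ onward, with the full weights and with $\bar s_h$ replaced by zero for $h<k-\tau$. By (i) and the nonsingularity of $H$,

$$\alpha\sum_{h\ge k}\bar a_h^2\le\varphi(y_I^k)-\varphi(\bar x_I)+C\omega^2\le C\omega^2.$$

The constant does not depend on $n$, so this contradicts (18) for large $n$. Hence $w^k=0$, and so $y_I^k=\bar x_I$, for all large $k$. ∎

## Proof of Theorem 6

Put $u=y+(b_2,b_1)$, so that $F_b=u_1u_2+\text{const}$ inside the box. Start in the open set

$$0<u_1<1,\qquad 0.9<t:=u_2/u_1<0.98.$$

First let $\eta_k=\frac14$ and $\beta_k=0$. In each sweep, update coordinate 1 without delay, which gives $u_1'=(1-t/4)u_1$. For coordinate 2, choose the delay from the ratio $t$ at the start of the sweep.

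- If $t\le0.94$, use no delay. The new ratio is $\frac{4t}{4-t}-\frac14$. This increasing function maps $[0.9,0.94]$ into $[0.911,0.979]$.
- If $t>0.94$, omit the preceding update from the read. The new ratio is $\frac{4t-1}{4-t}$. This increasing function maps $[0.94,0.98]$ into $[0.901,0.967]$.

In both cases the ratio returns to the interior of $[0.9,0.98]$, and $0<u_1'\le0.775\,u_1$. The constraints remain inactive.

For general $\eta_k$ and $\beta_k$, each update is a gradient step whose effective stepsize is $\eta_k$ or $(1+\beta_k)\eta_k$. Both lie within $O(\varepsilon)$ of $\frac14$. By compactness, for small $\varepsilon$ the ratio still stays in $(0.9,0.98)$, and $0<u_1'\le0.8\,u_1$. Hence $u\to0$ while both of its coordinates remain positive. ∎
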